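# Step-Size Thresholds for Exactness in Decentralized Riemannian Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRGDA method of Wu, Hu and Huang solves decentralized nonconvex-strongly-concave minimax problems on the Stiefel manifold $\mathrm{St}(d,r)$. Its guarantee assumes that all nodes start at one point and gossip many times per iteration. The pure consensus flow needs neither assumption when $d-r\ge2$. We show that this property does not carry over to DRGDA: the maximizing player can hold the nodes in permanent disagreement, even when they all have the same bilinear objective with a quadratic dual penalty. We also locate the step size at which this begins. Let $\alpha$ and $\beta$ be the consensus and primal step sizes, $L$ the smoothness constant, $\kappa$ the condition number, and $\gamma$ the spectral gap of the consensus step. Stable disagreement occurs at arbitrarily small step sizes if $d-r=1$ and $\gamma\le 2/5$. It occurs once $\beta\kappa L\ge8\alpha\gamma^2$ if $d-r=2$, and once $\beta\kappa L\ge8\alpha\gamma$ if $d-r\ge3$. For fixed $d$, these thresholds are tight up to a logarithm: below them, every fixed point with disagreement is unstable, for all networks and objectives in the class. Finally, even with exact averaging, failure can have probability $1-O(1/n)$ under independent random initialization of $n$ nodes.

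## 1 Introduction

Robust PCA, fair classification and robust training with orthogonal weights all lead to minimax problems with orthogonality constraints. When the data are spread over $n$ nodes, the problem is

$$
\min_{x\in\mathcal M}\max_{y\in\mathcal Y}\ F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad \mathcal M=\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}, \tag{1}
$$

with each $f_i$ strongly concave in $y$. Wu, Hu and Huang (2023) proposed DRGDA for (1). Its main feature is exact convergence: with constant step sizes, the nodes agree in the limit on a stationary point. Their theorem assumes a common initial point. It also assumes $k$ gossip rounds per iteration with $\lambda^k\le1/(2\sqrt n)$, where $\lambda$ is the second eigenvalue of the mixing matrix.

There are two reasons to expect that exactness survives without these assumptions. In Euclidean space, every fixed point of gradient tracking is a consensual stationary point, whatever the step sizes. On $\mathrm{St}(d,r)$ with $d-r\ge2$, the consensus flow synchronizes every connected network from almost every initial point (McRae and Boumal 2024). This leads to the following question.

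> **For which step sizes is every stable fixed point of DRGDA a consensual stationary point of (1)?**

Put $\gamma=1-\lambda^k$. The answer is governed by

$$
\gamma_*=\begin{cases}0,& d-r=1,\\ \gamma^2,& d-r=2,\\ \gamma,& d-r\ge3.\end{cases} \tag{2}
$$

We make three contributions.

1) We construct examples in which DRGDA converges linearly to disagreement from an open set of initial points whenever $\beta\kappa L\ge8\alpha\gamma_*$ (Theorem 1). The failure persists under small changes of the objectives and small gradient noise.

2) We show that the set of bad initial points can have probability close to one, even with exact averaging (Theorem 2).

3) We prove a converse for general networks and objectives (Theorem 3). It matches the examples up to a logarithm for fixed $d$, and also for all $d\ge2r+4$. Its proof includes a bound on the negative curvature of the consensus energy that has the optimal order in $\gamma$.

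## 2 Related Works

### Minimax Optimization and Decentralized Methods

The step-size ratio of order $\kappa^{-2}$ used below comes from Lin, Jin and Jordan (2020). Euclidean oracle lower bounds of order $\epsilon^{-2}$ and $\epsilon^{-4}$ are known (Zhang et al. 2021; Zhang, Wu and Yang 2026). They concern rates, and do not address agreement between nodes.

DRGDA extends the Riemannian gradient tracking method of Chen et al. (2021). Hu and Deng (2024) showed that one gossip round suffices for minimization if the nodes start close together. These analyses keep the iterates near consensus. We study what happens outside that region. Retraction-free methods, such as that of Li and Hu (2026), have different dynamics and are not covered here.

### Consensus on Riemannian Manifolds

Stable twisted states on rings are classical (Wiley, Strogatz and Girvan 2006), and Markdahl (2021) treated manifolds that are not simply connected. Our case $d-r=1$ adapts this known obstruction. The new phenomenon is in the cases $d-r\ge2$.

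In those cases McRae and Boumal (2024), improving on Markdahl, Thunberg and Gonçalves (2020), proved that the consensus energy has no spurious second-order critical points. Their main robustness theorems require $d-r\ge3$, and they note that the noise tolerance at $d-r=2$ might be much worse. Later landscape results, such as Ling (2026), also concern perturbed energies. The perturbation caused by DRGDA has memory and is not a gradient, so those results do not decide its stability. Sidorenko and Thunberg (2026) found attractors away from consensus on directed networks. Our networks are symmetric, and the attractors are created by the objective.

We borrow three ideas. Lemma 2 starts from the Gaussian tangent field of McRae and Boumal. Our example for $d-r=2$ discretizes the soliton of Belavin and Polyakov (1975), whose slow collapse on lattices is known in physics (Cai, Chudnovsky and Garanin 2012). Lemma 4 is an analogue, for systems with memory, of the logarithmic perturbation bound of Kahan (1975).

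## Notations

Bold letters collect local variables, as in $\mathbf x=(x^1,\dots,x^n)$, and $\bar x$ is their arithmetic mean. Norms of variables are Euclidean or Frobenius norms. Norms of linear maps are operator norms. We write $\mathrm{sym}(B)=(B+B^\top)/2$ and $m=d-r$. We assume $m\ge1$, since $\mathrm{St}(d,d)$ is disconnected.

The mixing matrix $W$ is symmetric, entrywise nonnegative, stochastic and positive semidefinite, with second eigenvalue $\lambda<1$. Semidefiniteness can always be arranged by passing to $(I+W)/2$. We set

$$\Pi=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \Pi^\perp=I-\Pi,\qquad A=I-W^k .$$

These matrices act on the node index, and $\gamma\Pi^\perp\preceq A\preceq I$.

## 3 Preliminaries

### Riemannian Gradients and Retraction

The tangent projection at $x$ is $P_xb=b-x\,\mathrm{sym}(x^\top b)$. It satisfies

$$\|P_xb-P_{x'}b\|\le2\|b\|\,\|x-x'\|. \tag{3}$$

We write $P$ for the projection applied node by node. The retraction $R_x(\xi)$ is the polar factor of $x+\xi$. For tangent $\xi$ we have $R_x(\xi)=x+\xi+O(\|\xi\|^2)$ and $\|R_x(\xi)-x\|\le\|\xi\|$. Moreover, $R_x(\xi)=x$ only if $\xi=0$.

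### Mean and Consensus

Choose a polar decomposition $\bar x=\hat x\Sigma$, so that $\hat x\in\mathcal M$ and $0\preceq\Sigma\preceq I$. The disagreement is

$$\mathrm{dis}(\mathbf x)=\min_{z\in\mathcal M}\frac1n\sum_i\|x^i-z\|^2=\frac1n\sum_i\|x^i-\hat x\|^2=2\,\mathrm{tr}(I-\Sigma).$$

For $b\in\mathbb R^{d\times r}$, define the tilted consensus energy on $\mathcal M^n$ by

$$J_b(\mathbf x)=\tfrac12\langle\mathbf x,A\mathbf x\rangle+\sum_i\langle b,x^i\rangle .$$

## 4 Hard Instances for Decentralized Riemannian Gradient Descent Ascent

### The DRGDA Algorithm

Let $g^i=P_{x^i}\nabla_xf_i(x^i,y^i)$ and $h^i=\nabla_yf_i(x^i,y^i)$. Starting from $\mathbf u_0=\mathbf g_0$ and $\mathbf v_0=\mathbf h_0$, DRGDA iterates

$$
\begin{aligned}
\mathbf x_{t+1}&=R_{\mathbf x_t}\big(P(\alpha W^k\mathbf x_t-\beta\mathbf u_t)\big), &\qquad \mathbf u_{t+1}&=W^k\mathbf u_t+\mathbf g_{t+1}-\mathbf g_t,\\
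\mathbf y_{t+1}&=W^k(\mathbf y_t+\eta\mathbf v_t), & \mathbf v_{t+1}&=W\mathbf v_t+\mathbf h_{t+1}-\mathbf h_t .
\end{aligned} \tag{4}
$$

The dual update printed by Wu, Hu and Huang has an ambiguous summation index. We follow their text, which mixes after the ascent step. The method does not project onto $\mathcal Y$, so we consider states with every $y^i$ in its interior.

### The Objective

Every node receives the same function

$$f(x,y)=L\langle y,xe_1\rangle-\frac\mu2\|y\|^2,\qquad \mathcal Y=\{y\in\mathbb R^d:\|y\|\le2\kappa\},\qquad\kappa=L/\mu\ge1. \tag{5}$$

Every $x\in\mathcal M$ is optimal, so the nodes only have to agree. However, a common dual variable sees only their average:

$$\max_y\frac1n\sum_if(x^i,y)=\frac{\kappa L}2\|\bar xe_1\|^2 .$$

This value is $\kappa L/2$ at consensus and zero when the first columns average to zero. By disagreeing, the nodes in effect play a mixed strategy that beats every pure strategy.

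### The Networks

Each network comes with unit vectors $z_1,\dots,z_n\in\mathbb R^{m+1}$.

**Ring, for $m\ne2$.** Take $n\ge5$, $W_{ii}=1/2$ and $W_{i,i\pm1}=1/4$, with indices modulo $n$. Put $z_i=(\cos\phi_i,\sin\phi_i,0,\dots,0)$, where $\phi_i=2\pi i/n$. Here $\lambda=\cos^2(\pi/n)$. When $m=1$ we also require $\gamma\le2/5$.

**Sphere network, for $m=2$.** Fix an integer $q\ge2$. Let $z_1,\dots,z_n\in S^2$ be a spherical $(2q+2)$-design. This means that averaging over these points integrates every polynomial of degree at most $2q+2$ exactly. Such designs exist with $n=O(q^2)$ (Bondarenko, Radchenko and Viazovska 2013). Use the Berezin kernel

$$W_{ij}=\frac{q+1}{n}\Big(\frac{1+\langle z_i,z_j\rangle}{2}\Big)^q .$$

Appendix A shows that this is a mixing matrix with $\lambda=q/(q+2)$.

In both cases the bad configuration is

$$X^i=\begin{pmatrix}z_i&0\\0&I_{r-1}\end{pmatrix}\in\mathcal M,\qquad\mathrm{dis}(\mathbf X)=2. \tag{6}$$

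## 5 Convergence Analysis

All proofs are in the supplementary material.

### Assumptions

**Assumption 1.** The set $\mathcal Y\subset\mathbb R^d$ is compact and convex. Each $f_i$ is $C^2$ near $\mathcal M\times\mathcal Y$ and $\mu$-strongly concave in $y$. On $\mathcal M\times\mathcal Y$, both partial gradients are $L$-Lipschitz in each argument, and $\|P_x\nabla_xf_i\|\le D$.

This is the function class of Wu, Hu and Huang. We put $\kappa=L/\mu$ and $K=\kappa L+D$. Instance (5) belongs to the class with $D=2\kappa L$, so that $K=3\kappa L$.

**Assumption 2.** The step sizes are positive and satisfy

$$\alpha\le1,\qquad\eta\le\frac{1-\lambda}{20L},\qquad\beta\le\frac{\eta}{20\kappa^2}.$$

Thus the dual step is small relative to the spectral gap, and the primal step obeys the usual two-timescale rule.

### A Criterion for Exactness

The state of (4) is $(\mathbf x,\mathbf y,\tilde{\mathbf u},\tilde{\mathbf v})$, where $\tilde{\mathbf u}=\mathbf u-\mathbf g$ and $\tilde{\mathbf v}=\mathbf v-\mathbf h$. The last two components always have mean zero, and we include this restriction in the state space. One iteration is then a $C^1$ map $\Psi$.

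At a fixed point, $u^i=\bar g$ and $v^i=\bar h=0$ for all $i$, the $y^i$ coincide, and

$$P_{x^i}\big(\alpha(A\mathbf x)^i+\beta\bar g\big)=0\quad\text{for all }i. \tag{7}$$

If the $x^i$ also coincide, then $\bar g$ is tangent and (7) gives $\bar g=0$. The fixed point is then stationary for (1). Otherwise we call it **spurious**. Without the projections, summing (7) over $i$ would give $\bar g=0$ and then $A\mathbf x=0$. This is why Euclidean gradient tracking has no spurious fixed points.

Stability below means Lyapunov stability under $\Psi$.

### Analysis of DRGDA above the Threshold

**Lemma 1.** *For the networks of Section 4, $\bar z=0$, $W\mathbf z=\lambda\mathbf z$ and $\frac1n\sum_iz_iz_i^\top\preceq\frac12I$. Every field $\mathbf a$ with $a_i\in\mathbb R^{m+1}$ and $a_i\perp z_i$ satisfies*

$$\langle\mathbf a,(A-\gamma I)\mathbf a\rangle+4\gamma_*\|\Pi\mathbf a\|^2\ge0 .$$

*Equality holds only if $a_i=\Omega z_i$ for a single skew-symmetric matrix $\Omega$.*

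The lemma says that a small penalty on the network average removes all negative curvature. The dual variable in (5) supplies this penalty.

**Theorem 1.** *Let $d>r\ge1$ and $k\ge1$. Run DRGDA on (5), over the corresponding network of Section 4. Suppose that Assumption 2 holds and*

$$\beta\kappa L\ge8\alpha\gamma_* .$$

*Then there is a nonempty open set of initial points $(\mathbf x_0,\mathbf y_0)$ from which the iterates converge linearly to a stable spurious fixed point, and $\mathrm{dis}(\mathbf x_t)\to2$.*

*Moreover, there are $\delta>0$ and a nonempty open set of initial points such that $\mathrm{dis}(\mathbf x_t)\ge1$ for all $t$, even if every gradient evaluation has an arbitrary error of norm at most $\delta$.*

**Remark 1.** The second statement covers the stochastic variant DRSGDA with small bounded noise. It also covers $f(x,y)-\delta'\langle x,x^\star\rangle$ for $x^\star\in\mathcal M$ and small $\delta'>0$, where the primal solution $x^\star$ is unique.

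**Remark 2.** Take $m=2$, $k=\alpha=1$, $\eta=\gamma/(20L)$ and $\beta=c\eta/\kappa^2$. However small the constant $c\le1/20$ is, Theorem 1 applies once $\gamma\le c/(160\kappa)$. No choice of constant makes this rule safe.

**Remark 3.** Avoiding the failure slows the method down. On the sphere network, step sizes that obey Assumption 2 and exclude stable spurious points must have $\beta<8\gamma^2/(\kappa L)$. Use them on $f_i=L\langle w,xe_1\rangle-\frac\mu2\|y\|^2$, with $\|w\|=1$, from a common nonstationary start. Each node then runs Riemannian gradient descent, and (3) gives $\|g_{t+1}\|\ge(1-2\beta L)\|g_t\|$. Merely halving the gradient takes at least $1/(4\beta L)>\kappa/(32\gamma^2)$ iterations.

The next result concerns the size of the basin.

**Theorem 2.** *Let $r=1$, $d\ge2$ and $W=\Pi$. Suppose that Assumption 2 holds and $\beta\kappa L\ge8\alpha$. Run DRGDA on (5), with $y_0^i=0$ and independent uniform $x_0^i$. With probability at least $1-c/n$, the mean $\bar x_t$ tends to zero linearly, and so $\mathrm{dis}(\mathbf x_t)\to2$. The constant $c$ depends on $d,L,\mu$ and the step sizes, but not on $n$.*

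Theorems 1 and 2 do not contradict the guarantee of Wu, Hu and Huang, which assumes a common start.

### Analysis of DRGDA below the Threshold

For $m\ge2$, put $\theta=(m-2)\gamma+\gamma^2$. By (7), the primal part of a fixed point is a critical point of $J_b$ with $b=\beta\bar g/\alpha$.

**Lemma 2.** *Let $m\ge2$ and $\|b\|\le\theta/(16d)$. At every critical point of $J_b$ at which the nodes disagree, the Riemannian Hessian has an eigenvalue at most $-\theta/(32d)$.*

The bound does not depend on $n$, or on how few nodes disagree. Its order in $\gamma$ is optimal, since (14) below shows that the Hessian of $J_0$ at (6) is at least $-4\gamma_*I$.

**Theorem 3.** *Let $m\ge2$ and $k\ge1$, and let $W$ be any mixing matrix. Suppose that Assumptions 1 and 2 hold and*

$$\beta K\le\frac{\alpha\,\big[(m-2)\gamma+\gamma^2\big]}{14400\,d\,\log(24ndr)} .$$

*Then the Jacobian of $\Psi$ at every spurious fixed point has an eigenvalue of modulus greater than one. Hence every stable fixed point is a consensual stationary point of (1).*

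**Remark 4.** Consider the class with $D=2\kappa L$. Theorems 1 and 3 place the critical value of $\beta\kappa L/\alpha$ between $c_d\gamma_*/\log(24ndr)$ and $8\gamma_*$, where $c_d>0$ depends only on $d$. If $d\ge2r+4$, then $(m-2)/d\ge1/2$ and $c_d$ can be taken absolute. Taking $f_i(x,y)=\varphi_i(x)-\frac L2\|y\|^2$ shows that Theorem 3 also covers gradient tracking for minimization.

## 6 Conclusion

We determined how far the exactness of DRGDA extends away from consensus. The worst-case threshold for $\beta\kappa L/\alpha$ is zero, quadratic or linear in the spectral gap, according as $d-r$ is one, two or at least three.

The results concern the iteration (4), and are not oracle lower bounds for all algorithms. Theorem 3 excludes stable spurious fixed points, but it does not exclude cycles or prove global convergence. We also leave open whether its logarithm, and its dimension factor for nearly square matrices, are necessary.

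# Supplementary Material

## A Proof of Lemma 1

Throughout, $A-\gamma I=\lambda^kI-W^k$. Put $\omega=\lambda^k=1-\gamma$.

### The ring

The eigenvalues of $W$ are $\lambda_j=\cos^2(\pi j/n)$, and the three statements about $\mathbf z$ are immediate. The quadratic form splits into a part in the plane of the $z_i$ and one part for each remaining coordinate.

The remaining coordinates occur only when $m\ge3$. On each of them the form has matrix $A-\gamma I+4\gamma\Pi\succeq0$. Its kernel is spanned by $(\cos\phi_i)_i$ and $(\sin\phi_i)_i$, and these give rotation fields $\Omega z_i$.

In the plane, write $a_i=t_i(-\sin\phi_i,\cos\phi_i)$. Then $\langle\mathbf a,W^k\mathbf a\rangle=\sum_{ij}(W^k)_{ij}\cos(\phi_i-\phi_j)t_it_j$. On the $j$-th Fourier mode of $(t_i)$, the form $A-\gamma I$ therefore has eigenvalue

$$\nu_j=\lambda^k-\tfrac12(\lambda_{j-1}^k+\lambda_{j+1}^k).$$

The mode $j=0$ is a rotation, with $\nu_0=0$. Since $n\ge5$, we have $\nu_j>0$ for $j\not\equiv0,\pm1$. The mean of $\mathbf a$ vanishes on all modes except $j=\pm1$, where $\|\Pi\mathbf a\|^2=\frac12\|\mathbf a\|^2$. It remains to check that $\nu_1+2\gamma_*>0$.

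For $m\ge3$ this follows from $\nu_1\ge-\gamma$. For $m=1$, the inequality $0<\cos(2\pi/n)\le\cos^4(\pi/n)$ gives $\lambda_2\le\lambda^4$. Since $3/5\le\omega<1$,

$$\nu_1\ge\omega-\tfrac12(1+\omega^4)=\tfrac12(1-\omega)(\omega^3+\omega^2+\omega-1)>0 .$$

### The sphere network

Let $\mathcal K$ be the integral operator with kernel $(q+1)\big((1+\langle z,z'\rangle)/2\big)^q$, for the uniform probability measure on $S^2$. By the Funk–Hecke and Rodrigues formulas, its eigenvalue on spherical harmonics of degree $l$ is

$$\lambda_l=\prod_{j=1}^l\frac{q+1-j}{q+1+j},$$

which vanishes for $l>q$. By the design property, sampling preserves inner products between harmonics of degree at most $q$. Thus $W$ has eigenvalue $\lambda_l$ on the sampled harmonics of degree $l\le q$, and is zero on their orthogonal complement.

It follows that $W$ is a mixing matrix, that $\lambda=q/(q+2)$, and that $W\mathbf z=\lambda\mathbf z$. Also, $n(W^k)_{ij}$ is the kernel of $\mathcal K^k$ at $(z_i,z_j)$. The design property gives $\bar z=0$ and $\frac1n\sum_iz_iz_i^\top=I/3$.

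We next diagonalize $P\mathcal K^k$ on tangent fields of $S^2$. These fields have an orthogonal basis of the form $z\times\nabla Y$ and $\nabla Y$, where $Y$ is a harmonic of degree $l\ge1$ and $\nabla$ is the spherical gradient. The components of $z\times\nabla Y$ are harmonics of degree $l$, so its eigenvalue is $\lambda_l^k$. The components of $\nabla Y+lYz$ and $\nabla Y-(l+1)Yz$ are harmonics of degrees $l-1$ and $l+1$. Both fields project to $\nabla Y$, so

$$P\mathcal K^k\nabla Y=\frac{(l+1)\lambda_{l-1}^k+l\lambda_{l+1}^k}{2l+1}\,\nabla Y .$$

For $l\ge2$, both eigenvalues are strictly below $\lambda^k$. For $l=1$, we obtain the rotation fields, with eigenvalue $\lambda^k$, and the fields $P_zw$ for $w\in\mathbb R^3$, with eigenvalue $(2+\lambda_2^k)/3$.

Now suppose that $PW^k\mathbf a=\nu\mathbf a$ with $\nu\ne0$. Evaluating the kernel formula for $\nu^{-1}PW^k\mathbf a$ at an arbitrary $z\in S^2$ extends $\mathbf a$ to a polynomial tangent field of degree at most $q+2$. The design integrates degree $2q+2$ exactly, so the extension is an eigenfield of $P\mathcal K^k$ with eigenvalue $\nu$. Conversely, the samples of the two families with $l=1$ are eigenvectors of $PW^k$. Hence the form $A-\gamma I$ is positive definite on their orthogonal complement.

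A tangent field orthogonal to all fields $(P_{z_i}w)_i$ has mean zero, and the rotation fields are of this kind. On the fields $(P_{z_i}w)_i$ we have $\|\Pi\mathbf a\|^2=\frac23\|\mathbf a\|^2$. Finally, $(q-1)(q+2)^2\le q^2(q+3)$ gives $\lambda_2\le\lambda^3$. Therefore

$$\lambda^k-\frac{2+\lambda_2^k}{3}\ge-\frac{(1-\omega)^2(2+\omega)}{3}\ge-\gamma^2 .$$

Adding $\frac83\gamma^2$ makes this positive. ∎

## B Linearization at a Fixed Point

Let $H$ be the Riemannian Hessian of $J_{\beta\bar g/\alpha}$ at a fixed point. Write $V$ for the variation of $\mathbf x$, and plain letters $y,u,v,g,h$ for the variations of the other stacked variables. The primal update linearizes to

$$V^+=(I-\alpha H)V-\beta Pu. \tag{8}$$

The variations of $(\mathbf y,\tilde{\mathbf u},\tilde{\mathbf v})$ form a linear system with input $V$ and output $u$. We call it the auxiliary system. We study its complex solutions proportional to $\zeta^t$, with $|\zeta|\ge1$, and put $s=\zeta-1$. Since $|1+s|\ge1$,

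$$\mathrm{Re}(1/s)\ge-\tfrac12\qquad(s\ne0). \tag{9}$$

**Lemma 3.** *Under Assumptions 1 and 2, the auxiliary system has spectral radius less than one. Every such solution satisfies $\|y\|\le3\kappa\|V\|$ and $\|u\|\le14K\|V\|$.*

*Proof.* Write $g=g_xV+g_yy$ and $h=h_xV-Cy$. Then $\|g_y\|,\|h_x\|\le L$ and $\mu I\preceq C\preceq LI$.

We first bound $g_x$. Fix a node, and let $G=\nabla_xf_i$ at its point. Take a unit vector $a\in\mathbb R^r$ and a unit vector $w$ orthogonal to the columns of $x$. The point $x'=x+(w-xa)a^\top$ lies in $\mathcal M$ at distance $\sqrt2$ from $x$. The matrix $xaa^\top$ is a unit tangent vector at $x'$. Hence $|a^\top x^\top Ga|\le D+\sqrt2L$, and so $\|G\|_{\rm op}\le2D+\sqrt2L$. Differentiating $G-x\,\mathrm{sym}(x^\top G)$ gives

$$\|g_x\|\le L+2\|G\|_{\rm op}\le4(L+D).$$

Let $\mathcal R_j$ be the inverse of $\zeta I-W^j$ on mean-zero vectors, extended by zero on constant vectors. For $\omega\in[0,1)$ we have $|\zeta-\omega|\ge1-\omega$, and hence $|s|\le2|\zeta-\omega|$. Thus $\|\mathcal R_j\|\le1/(1-\lambda^j)$ and $\|s\mathcal R_j\|\le2$. The recursions (4) give

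$$u=(\Pi+s\mathcal R_k)g,\qquad s\Pi y=\eta\Pi h,\qquad\Pi^\perp y=Qh, \tag{10}$$

where $Q=\eta s\mathcal R_kW^k\mathcal R_1$. By Assumption 2,

$$\|Q\|\le\min\Big\{\frac1{10L},\ \frac{|s|}{20L\gamma}\Big\}. \tag{11}$$

If $s=0$, then $y=\Pi y$ and $\Pi Cy=\Pi h_xV$, so $\|y\|\le\kappa\|V\|$. If $s\ne0$, put $e=C^{-1/2}h$. Then

$$C^{-1/2}h_xV=e+C^{1/2}\big(\tfrac\eta s\Pi+Q\big)C^{1/2}e .$$

By (9) and (11), the inner product of the right side with $e$ has real part at least $(1-\eta L/2-1/10)\|e\|^2\ge\frac12\|e\|^2$. Hence $\|e\|\le2L\mu^{-1/2}\|V\|$. Since $y=C^{-1}h_xV-C^{-1/2}e$, we obtain $\|y\|\le3\kappa\|V\|$.

It follows that $\|g\|\le7K\|V\|$ and $\|u\|\le14K\|V\|$. When $V=0$, all variations vanish. So no $\zeta$ with $|\zeta|\ge1$ is an eigenvalue of the auxiliary system. ∎

## C Proof of Theorem 1

Put $\tau=\beta\kappa L$. Assumption 2 gives

$$\tau\le\eta\mu/20,\qquad\eta\mu\le\gamma/20. \tag{12}$$

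**Step 1: a manifold of fixed points.** By Lemma 1, $(A\mathbf X)^i=\gamma X^ie_1e_1^\top$, which is normal at $X^i$. Also $\bar Xe_1=0$. Hence $\mathbf x=\mathbf X$, $\mathbf y=0$, $\mathbf u=0$, $\mathbf v=0$ is a fixed point. The map $\Psi$ commutes with left multiplication of all variables by an element of $O(d)$. The orbit $\mathcal O$ of this fixed point is therefore a compact manifold of fixed points, each with disagreement 2.

**Step 2: the dual variable removes the negative curvature.** At $\mathbf X$ we have $\langle V,HV\rangle=\langle V,AV\rangle-\gamma\|Ve_1\|^2$. A tangent vector has blocks

$$V^i=\begin{pmatrix}a_i&B_i\\-c_i&\Theta_i\end{pmatrix},\qquad a_i\perp z_i,\quad c_i=B_i^\top z_i,\quad\Theta_i^\top=-\Theta_i .$$

Since $\bar z=0$, we have $\bar c=\frac1n\sum_i(B_i-\bar B)^\top z_i$, and so

$$\|\Pi\mathbf c\|\le\|\Pi^\perp\mathbf B\|. \tag{13}$$

Using $A\succeq\gamma\Pi^\perp$, we obtain

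$$\langle V,HV\rangle\ge\langle\mathbf a,(A-\gamma I)\mathbf a\rangle+\gamma\big(\|\Pi^\perp\mathbf B\|^2-\|\Pi\mathbf c\|^2\big)+\gamma\|\Pi^\perp\mathbf\Theta\|^2. \tag{14}$$

Next, for $w=(w',w'')\in\mathbb R^{m+1}\times\mathbb R^{r-1}$,

$$P_{X^i}(we_1^\top)=\begin{pmatrix}w'-z_iz_i^\top w'&-\frac12z_iw''^\top\\ \frac12w''&0\end{pmatrix}.$$

The mean of these matrices is $\Lambda we_1^\top$, where $\Lambda=\mathrm{diag}\big(I-\frac1n\sum_iz_iz_i^\top,\frac12I\big)$ satisfies $\frac12I\preceq\Lambda\preceq I$. Define $(\mathcal NV)^i=P_{X^i}(\Lambda\bar Ve_1e_1^\top)$. This operator is symmetric on the tangent space, and

$$\tfrac12\big(\|\Pi\mathbf a\|^2+\|\Pi\mathbf c\|^2\big)\le\langle V,\mathcal NV\rangle\le\|V\|^2 .$$

Set $M=\alpha H+\tau\mathcal N$. Since $\tau\ge8\alpha\gamma_*$, Lemma 1 together with (13) and (14) gives $0\preceq M\preceq(1+\tau)I$.

If $MV=0$, then $\mathbf a$ is a rotation field, $\Pi\mathbf c=0$, and both $B_i$ and $\Theta_i$ are independent of $i$. This means that $V^i=\Omega X^i$ for one skew-symmetric $\Omega$. Thus $\dim\ker M\le\dim\mathcal O$.

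**Step 3: the spectrum of the Jacobian.** For (5), at this fixed point, $g=LP(ye_1^\top)$ and $h=LVe_1-\mu y$. Lemma 3 gives $\|h\|\le4L\|V\|$. From (10) and (11),

$$\Pi y=\kappa\Big(1-\frac{s}{s+\eta\mu}\Big)\Pi Ve_1,\qquad\|\Pi^\perp y\|\le\frac{|s|}{5\gamma}\|V\| .$$

Since $|s+\eta\mu|\ge\eta\mu$, this yields $\|y-\kappa\Pi Ve_1\|\le2\kappa|s|\,\|V\|/(\eta\mu)$. Substituting into $u=\Pi g+s\mathcal R_kg$ and using (12),

$$\|\beta Pu-\tau\mathcal NV\|\le\Big(\frac{2\tau}{\eta\mu}+\frac{3\tau}{\gamma}\Big)|s|\,\|V\|\le\frac{|s|}4\|V\| .$$

Let $\mathcal J$ be the Jacobian of $\Psi$. Let $\mathcal F(\zeta)$ be the Schur complement obtained from $\zeta I-\mathcal J$ by eliminating the auxiliary variables. By (8), $\|\mathcal F(\zeta)-sI-M\|\le|s|/4$. For $s\ne0$, (9) then gives

$$\mathrm{Re}\,\langle V,s^{-1}\mathcal F(\zeta)V\rangle\ge\Big(1-\frac14-\frac{1+\tau}2\Big)\|V\|^2\ge\frac15\|V\|^2 .$$

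So $\mathcal J$ has no eigenvalue with $|\zeta|\ge1$ other than 1. Moreover, $\|\mathcal F(\zeta)^{-1}\|\le5/|s|$. The resolvent of $\mathcal J$ therefore has at most a simple pole at 1, and this eigenvalue is semisimple.

Its eigenspace has dimension $\dim\ker\mathcal F(1)=\dim\ker M$ and contains the tangent space of $\mathcal O$. By Step 2, the two spaces coincide. Hence $\mathcal J^t$ converges to a projection onto the tangent space of $\mathcal O$.

**Step 4: attraction.** Choose $T$ such that $\mathcal J^T$ is within $1/4$ of this projection. By symmetry, the same $T$ works at every point of $\mathcal O$. Expanding $\Psi^T$ at the point of $\mathcal O$ nearest to a state $w$ gives

$$\mathrm{dist}(\Psi^T(w),\mathcal O)\le\tfrac12\,\mathrm{dist}(w,\mathcal O) \tag{15}$$

for all $w$ sufficiently close to $\mathcal O$. The length of one step is at most a constant times the distance to $\mathcal O$. So nearby trajectories converge linearly to a point of $\mathcal O$, and every point of $\mathcal O$ is stable.

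**Step 5: the prescribed initialization reaches $\mathcal O$.** Start from $\mathbf x_0=\mathbf X$ and $\mathbf y_0=0$, with $\tilde{\mathbf u}_0=0$ and $\tilde{\mathbf v}_0=0$ as DRGDA prescribes. If $y^i$ is a multiple of $X^ie_1$, then $g^i=0$. By induction, $\mathbf x_t=\mathbf X$, $\mathbf u_t=0$, $\mathbf y_t=\varphi_t\mathbf Xe_1$ and $\tilde{\mathbf v}_t=\chi_t\mathbf Xe_1$, where

$$\varphi_{t+1}=\lambda^k\big(\varphi_t+\eta(\chi_t+L-\mu\varphi_t)\big),\qquad\chi_{t+1}=\lambda\chi_t-(1-\lambda)(L-\mu\varphi_t).$$

The bounds $|\varphi_t|\le1$ and $|\chi_t|\le2L$ are preserved, because $\lambda(1+4\eta L)\le1$. The dual iterates thus remain in the interior of $\mathcal Y$.

With $\mathbf x$ frozen, the auxiliary recursion is affine. By Lemma 3 it converges to the fixed point of Step 1. This trajectory enters the region of (15) in finite time. By continuity, so do all trajectories with $(\mathbf x_0,\mathbf y_0)$ near $(\mathbf X,0)$. This proves the first statement.

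For the second, define $\tilde{\mathbf u}$ and $\tilde{\mathbf v}$ using the inexact gradients. They still have mean zero, and each update differs from $\Psi$ by $O(\delta)$. This adds $O(\delta)$ to the finite initial segment and to the right side of (15). For small $\delta$, the trajectory enters a prescribed neighborhood of $\mathcal O$ and stays there. ∎

## D Proof of Theorem 2

Put $\tau=\beta\kappa L$, $\nu=\eta\mu$ and $\rho=1-1/d$. Since $W=\Pi$, all nodes share one dual variable, which we write as $\kappa b_t$. It satisfies

$$b_{t+1}=b_t+\nu(\bar x_t-b_t). \tag{16}$$

Let $P_t^i=P_{x_t^i}$, with mean $\bar P_t$. Set $b_{-1}=0$ and $P^i_{-1}=P^i_0$. We have $u_t^i=\bar g_{t-1}+g_t^i-g_{t-1}^i$, so node $i$ takes the tangent step

$$\xi_t^i=P_t^i\big(\alpha\bar x_t-\tau(\bar P_{t-1}b_{t-1}+b_t-P_{t-1}^ib_{t-1})\big).$$

With $w_t=(\bar x_t,b_t,b_{t-1})$, this is $O(\|w_t\|)$, uniformly in $i$ and $n$.

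Suppose that $\|\bar P_0-\rho I\|\le\delta$, and that $\|w_j\|\le\delta$ and $\max_i\|x_j^i-x_0^i\|\le\delta$ for all $j\le t$. Averaging the retraction steps gives

$$\bar x_{t+1}=(1+\rho\alpha)\bar x_t-\rho\tau\big(b_t-(1-\rho)b_{t-1}\big)+O(\delta\|w_t\|). \tag{17}$$

An eigenvalue $\zeta=1+s$ of the linear part of (16)–(17) with $|\zeta|\ge1$ would satisfy

$$s-\rho\alpha+\rho\tau\,\frac{\nu}{s+\nu}\Big(\rho+(1-\rho)\frac s\zeta\Big)=0 .$$

Put $M_0=\rho(\rho\tau-\alpha)$, which lies in $(0,1)$. The equation and (12) imply $|s+M_0|\le2\tau|s|/\nu\le|s|/10$. This is false for $s=0$, and it contradicts (9) otherwise.

The linear part is therefore a contraction in some norm. For sufficiently small $\delta$, we get $\|w_{t+1}\|\le c_1\varrho^{t+1}\|\bar x_0\|$ with $\varrho<1$. The total movement of each node is then at most $c_2\|\bar x_0\|$. None of these constants depends on $n$. The induction continues forever if $\|\bar P_0-\rho I\|\le\delta$ and $\|\bar x_0\|\le\delta/\max\{1,c_1,c_2\}$.

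Finally, $\mathbb E\|\bar x_0\|^2=1/n$ and $\mathbb E\|\bar P_0-\rho I\|_F^2\le1/n$. By Markov's inequality, both conditions hold with probability $1-O(1/n)$. ∎

## E Proof of Lemma 2

Write $x_i=x^i$ and $E_i=x_i-\hat x$, and put

$$\Delta=\sum_i\|E_i\|^2=2n\,\mathrm{tr}(I-\Sigma)>0,\qquad\delta_{ij}=\tfrac12\|x_i-x_j\|^2=r-\langle x_i,x_j\rangle .$$

Note that $\|\Pi^\perp\mathbf x\|^2=n\,\mathrm{tr}(I-\Sigma^2)\ge\Delta/2$.

**The test direction.** Let $\Gamma\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. Define

$$V_i=\Gamma-x_i\Gamma^\top x_i,\qquad\Omega=\Gamma\hat x^\top-\hat x\Gamma^\top,\qquad U_i=V_i-\Omega x_i .$$

The field $V$ is the one used by McRae and Boumal. Subtracting a common rotation makes it small at nodes near $\hat x$. Indeed, $U_i=-\Gamma\hat x^\top E_i-E_i\Gamma^\top x_i$, so

$$\mathbb E\|U\|^2\le2(d+r)\Delta\le4d\Delta. \tag{18}$$

Let $c_i(t)$ be the geodesic from $x_i$ with velocity $V_i$, so that $c_i''(0)=-x_iV_i^\top V_i$. The curve $e^{-t\Omega}c_i(t)$ has velocity $U_i$. Since $\mathbf x$ is critical, $\langle U,HU\rangle$ is the second derivative of $J_b$ along this curve, where $H$ is the Hessian of $J_b$. The energy $J_0$ is invariant under a common rotation, so

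$$\langle U,HU\rangle=\underbrace{\langle V,AV\rangle-\sum_i\langle(A\mathbf x)_i,x_iV_i^\top V_i\rangle}_{T_1}+\underbrace{\sum_i\langle b,\ \Omega^2x_i-2\Omega V_i-x_iV_i^\top V_i\rangle}_{T_2}.$$

For matrices $B$ of the appropriate sizes, $\mathbb E\,\Gamma B\Gamma=B^\top$, $\mathbb E\,\Gamma B\Gamma^\top=\mathrm{tr}(B)I_d$ and $\mathbb E\,\Gamma^\top B\Gamma=\mathrm{tr}(B)I_r$. These identities give

$$
\begin{aligned}
\mathbb E\,V_i^\top V_j&=(d-2)I+\langle x_i,x_j\rangle x_i^\top x_j,\\
\mathbb E\,\Omega^2&=-rI-(d-2)\hat x\hat x^\top,\\
\mathbb E\,\Omega V_i&=-(d-2)\hat x-\langle\hat x,x_i\rangle x_i .
\end{aligned} \tag{19}
$$

**The consensus term.** By (19),

$$\mathbb ET_1=\sum_{ij}(W^k)_{ij}\big(2r\delta_{ij}-\delta_{ij}^2-(d+r-2)\delta_{ij}\big)=-\sum_{ij}(W^k)_{ij}\big((m-2)\delta_{ij}+\delta_{ij}^2\big).$$

For the linear sum, $\sum_{ij}(W^k)_{ij}\delta_{ij}=\langle\mathbf x,A\mathbf x\rangle\ge\gamma\Delta/2$.

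For the quadratic sum we use criticality. It states that $(A\mathbf x)_i+P_{x_i}b=x_iS_i$, where

$$S_i=\mathrm{sym}\big(x_i^\top(A\mathbf x)_i\big)=\tfrac12\sum_j(W^k)_{ij}(x_i-x_j)^\top(x_i-x_j)\succeq0 .$$

By Jensen's inequality, $\|S_i\|^2\le(\mathrm{tr}\,S_i)^2\le\sum_j(W^k)_{ij}\delta_{ij}^2$. Apply $\Pi^\perp$ to the criticality equation, and compare $P_{x_i}b$ with the constant field $P_{\hat x}b$ using (3). This gives

$$\Big(\sum_{ij}(W^k)_{ij}\delta_{ij}^2\Big)^{1/2}\ge\|A\mathbf x\|-2\|b\|\sqrt\Delta\ge\Big(\frac\gamma{\sqrt2}-2\|b\|\Big)\sqrt\Delta\ge\frac\gamma2\sqrt\Delta ,$$

because $\|b\|\le\theta/(16d)\le\gamma/16$. Hence $\mathbb ET_1\le-\theta\Delta/4$.

**The tilt.** By (19) and $\langle\hat x,x_i\rangle=r-\frac12\|E_i\|^2$,

$$\mathbb E\big[\Omega^2x_i-2\Omega V_i-x_iV_i^\top V_i\big]=-(d-2)(I+\hat x\hat x^\top)E_i-\|E_i\|^2x_i .$$

Since $\sum_iE_i=-n\hat x(I-\Sigma)$ and $I-\Sigma\succeq0$,

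$$\mathbb ET_2=2(d-2)n\langle\hat x^\top b,I-\Sigma\rangle-\sum_i\|E_i\|^2\langle b,x_i\rangle\le(d-2+\sqrt r)\|b\|\Delta\le\frac{\theta\Delta}8 .$$

Thus $\mathbb E\langle U,HU\rangle\le-\theta\Delta/8$. Together with (18), this gives $\lambda_{\min}(H)\le-\theta/(32d)$. ∎

## F Proof of Theorem 3

The Jacobian is not symmetric, and the unstable eigenvalue of $I-\alpha H$ need not be separated from the others. We handle both difficulties with a trace argument.

We use the discrete bounded real lemma (Gahinet and Apkarian 1994) in the following form. Suppose that the real matrix $A_0$ has spectral radius less than one and

$$\sup_{|\zeta|=1}\|D_0+C_0(\zeta I-A_0)^{-1}B_0\|<1. \tag{20}$$

Then there is an inner-product norm $\|\cdot\|_*$ such that, for all real or complex $\xi$ and $V$,

$$\|A_0\xi+B_0V\|_*^2+\|C_0\xi+D_0V\|^2\le\|\xi\|_*^2+\|V\|^2. \tag{21}$$

**Lemma 4.** *Let $(A_0,B_0,C_0,D_0)$ be as above. Let $S$ be symmetric, with an eigenvalue at least $1+\sigma$, where $0<\sigma\le1$. Consider the linear map*

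$$\mathcal J(V,\xi)=\big(SV+\varepsilon(C_0\xi+D_0V),\ A_0\xi+B_0V\big)$$

*on a space of dimension at most $N$. If $0<\varepsilon\le\sigma/(30\log(6N))$, then $\mathcal J$ has spectral radius greater than one.*

*Proof.* For $w\in\mathbb C$, let $\mathcal J_w$ be the same map with $\varepsilon$ replaced by $w\varepsilon$. Put

$$t=\lceil\sigma^{-1}\log(6N)\rceil,\qquad Z=\mathrm{tr}\,S^{2t},\qquad p(w)=\mathrm{tr}\,\mathcal J_w^{2t},\qquad a=5\varepsilon .$$

Then $Z\ge(1+\sigma)^{2t}\ge6N$. Also $2ta\le2/3$, so $(1+a)^{2t}\le2$.

Let $|w|=5$. For any vector $o$, Young's inequality gives

$$\|SV+w\varepsilon o\|^2\le(1+a)\|SV\|^2+a(1+a)\|o\|^2 .$$

Give the product space the squared norm $\|V\|^2+a(1+a)\|\xi\|_*^2$. By (21), in this inner product,

$$\mathcal J_w^*\mathcal J_w\preceq\mathrm{diag}\big((1+a)(S^2+aI),\ I\big).$$

Weyl's inequality between eigenvalues and singular values now yields

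$$|p(w)|\le\mathrm{tr}(\mathcal J_w^*\mathcal J_w)^t\le(1+a)^{2t}(Z+N)\le2(Z+N).$$

Cauchy's estimates for the polynomial $p$ give

$$|p(1)-p(0)|\le2(Z+N)\sum_{j\ge1}5^{-j}=\frac{Z+N}2 .$$

The map $\mathcal J_0$ is block triangular, so $|p(0)|=|Z+\mathrm{tr}A_0^{2t}|\ge Z-N$. Therefore $|p(1)|\ge(Z-3N)/2>N$. This is impossible if every eigenvalue of $\mathcal J$ has modulus at most one. ∎

*Proof of Theorem 3.* Take a spurious fixed point, and put $b=\beta\bar g/\alpha$. Then $\|b\|\le\beta D/\alpha\le\theta/(16d)$. By Lemma 2, the symmetric map $S=I-\alpha H$ has an eigenvalue at least $1+\sigma$, where $\sigma=\alpha\theta/(32d)\le1$.

Set $\varepsilon=15\beta K$. By Lemma 3, the auxiliary system with output $-\beta Pu/\varepsilon$ has spectral radius less than one and satisfies (20). By (8), the Jacobian of $\Psi$ has the form required in Lemma 4. The state space has dimension at most $N=4ndr$.

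Since $15\cdot30\cdot32=14400$, the hypothesis of the theorem is exactly $\varepsilon\le\sigma/(30\log(6N))$. The Jacobian therefore has an eigenvalue outside the closed unit disc. A fixed point of a $C^1$ map with such an eigenvalue is unstable. ∎
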